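\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}

\title{Conditions for the global stabilization of slow-fast systems\\ at non-hyperbolic points when the timescale ratio is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a non-hyperbolic point of a slow-fast system can be globally stabilized by a feedback that does not depend on the small parameter $\ve$. The systems considered have the following features: 1) the numbers of slow and of fast variables, and the degeneracy of the point, are arbitrary; 2) the slow variables are fully actuated, and their dynamics are uncertain within known bounds; 3) the fast variables are not actuated, but can be stabilized (globally, and locally exponentially) when the slow ones are regarded as inputs. If an arc of the attracting critical manifold ends at the point, then one continuous controller with a single internal state achieves robust global asymptotic stability for every $\ve\in(0,1]$. For analytic fast dynamics of gradient type, the condition is also necessary for this robust property, whatever the order of the controller. For a class with one fast variable and known, $\ve$-independent slow dynamics, we give an explicit smooth static law. We illustrate the results on an electric circuit, on the umbilic points and on a nilpotent point.
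\end{abstract}

\section{Introduction}

In a slow-fast system, a small parameter $\ve$ measures the ratio between two timescales. This parameter often stands for a parasitic effect, such as a stray capacitance, and is then poorly known. Near a normally hyperbolic critical manifold this does little harm. The system splits into a slow and a fast part \cite{Fen}, and a controller designed for the two parts works for all small $\ve$ \cite{KKO}. The splitting breaks down at folds and at other non-hyperbolic points, where trajectories may jump away from the critical manifold.

Jard\'on-Kojakhmetov, Scherpen and del Puerto-Flores \cite{JSP} combined geometric desingularization with backstepping to stabilize a fold through the slow variables. Their theorem concerns one fast variable and small $\ve$, and its controller contains the gains $\ve^{-1/3}$, $\ve^{-2/3}$ and $\ve^{-1}$. It is stated as a global result, but the global part fails in general, see Remark~\ref{rem:source}. Points of any finite degeneracy were later stabilized locally, again with one fast variable and with gains that diverge as $\ve\to0$, and the region of attraction was enlarged \cite{JS17,JS18}; see also \cite{JSP19}. The same approach gives $\ve$-dependent controllers for planar canard cycles \cite{JK}. The case of several fast variables is posed as an open problem in \cite{JS17}.

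Our main contribution, Theorem~\ref{thm:main}, is a global result for any number of fast variables and any degeneracy, with a controller in which $\ve$ does not appear. The parameter need not be small, and may even vary in time as long as it stays away from zero. We require known bounds on the fully actuated slow dynamics, stabilizability of the layer equation, and an arc of attracting points of the critical manifold that ends at the target. The last two conditions hold for the fast equations of \cite{JSP,JS17}. The controller has one internal state, and it is continuous everywhere and smooth away from the target. Theorem~\ref{thm:nec} is a converse for fast dynamics of gradient type. When these are analytic and the first two requirements hold, we obtain an exact criterion: a robust controller independent of $\ve$, in the sense of Definition~\ref{def:free}, exists if and only if the target is in the closure of the attracting part of the critical manifold. Finally, for the fast equations of \cite{JSP,JS17} and known, $\ve$-independent slow dynamics, Theorem~\ref{thm:static} gives an explicit smooth static controller that is also free of $\ve$.

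The design borrows several classical tools: robust backstepping \cite{FK}, the continuous unit-vector control of \cite{CL}, gain margins obtained by domination \cite{SJK}, and the gluing of a local and a global stabilizer \cite{AP,BAPH}. Adaptive schemes, for instance \cite{KK}, deal with an unknown coefficient by letting a gain grow. Here the state of the controller also has to return to zero, and this is where the geometry of the critical manifold enters.

The paper is arranged as follows. Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:set} states the problem. In Section~\ref{sec:geom} we build a trapping region along the attracting arc, and in Section~\ref{sec:design} we design the controllers. Section~\ref{sec:nec} contains the converse. Examples are given in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Abbreviations:} SFCS means slow-fast control system, and GAS means globally asymptotically stable.

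\noindent\textbf{Notation:} There are $n_s$ slow and $n_f$ fast variables, and $N=n_s+n_f$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\I$ for the identity matrix, and $\hat e_1=(1,0,\dots,0)$. For a square matrix $X$, not necessarily symmetric, $X<0$ means that $y^TXy<0$ for all $y\ne0$, and similarly for $X>0$. Smooth means $C^\infty$. We fix a smooth function $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$.

We consider the SFCS
\begin{equation}\label{eq:sys}
\dot x=f(t,x,z,\ve)+B(t,x,z,\ve)u,\qquad \ve\dot z=g(x,z),
\end{equation}
where $x,u\in\R^{n_s}$, $z\in\R^{n_f}$, $g$ is smooth and $g(0,0)=0$. Its \emph{layer equation} is $z'=g(x,z)$, where $x$ is frozen and the prime refers to the fast time $t/\ve$.

\begin{defn}
The \emph{critical manifold} is $\cS=\{g=0\}$. Its \emph{attracting part} $\cS_a$ consists of the points of $\cS$ at which $\partial_zg$ is Hurwitz.
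\end{defn}

The origin is non-hyperbolic if $\partial_zg(0,0)$ has an eigenvalue on the imaginary axis. This is the case of interest, although we do not need to assume it. Whenever we choose a \emph{sufficiently small function}, we use the following standard fact.

\begin{lem}\label{lem:small}
Let $X$ be an open subset of a Euclidean space, and consider a condition on pairs $(q,b)\in X\times(0,\infty)$. Suppose that each point of $X$ has a neighborhood $X'$ and a number $c>0$ such that the condition holds on $X'\times(0,c]$. Then it holds on the graph of some smooth $b:X\to(0,\infty)$ with $|Db|\le1$.
\end{lem}

\begin{proof}
Take a locally finite smooth partition of unity $(\pi_i)_{i\ge1}$ with compact supports. Choose $c_i>0$ such that the condition holds on $\operatorname{supp}\pi_i\times(0,c_i]$ and $c_i\max|D\pi_i|\le2^{-i}$. Put $b=\sum c_i\pi_i$. At each $q$ we have $b(q)\le c_i$ for some $i$ with $\pi_i(q)>0$.
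\end{proof}

\section{Setting of the problem}\label{sec:set}

We normalize the range of the parameter to $0<\ve\le1$ and use the following assumptions.

\begin{itemize}
\item[\textbf{A1.}] We are given a vector $A$, a smooth invertible matrix $B_0(x,z)$, and continuous functions $\rho(x,z)$ and $\mu(x,z)$, with $\rho(0,0)=0$, $\rho>0$ elsewhere, and $0<\mu\le1$. The quantities $M=BB_0^{-1}$ and $d=f-MA$ satisfy
\begin{equation}\label{eq:unc}
|d|\le\rho,\qquad |M|\le1/\mu,\qquad w^TMw\ge\mu|w|^2\quad\text{for all }w\in\R^{n_s}.
\end{equation}
\item[\textbf{A2.}] There is a smooth map $\psi:\R^{n_f}\to\R^{n_s}$ with $\psi(0)=0$ such that the origin of $z'=g(\psi(z),z)$ is GAS and has a Hurwitz linearization.
\item[\textbf{A3.}] There is a smooth curve $[0,1)\to\cS$ that starts at the origin and lies in $\cS_a$ for all positive values of its parameter.
\end{itemize}

No growth condition is placed on $\rho$. In particular, A1 follows from the hypotheses of \cite{JSP} whenever $B=B(x,z)$. Indeed, $f(0,0,\ve)=A$ there, so one can take $B_0=B$ and $\rho=|(x,z)|+\max_{0\le\ve\le1}|f-A|$. Assumption A2 is the usual starting point of backstepping, and A3 is local. For the fast equations
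\begin{equation}\label{eq:Ak}
g=-\Big(z^k+\sum_{i=1}^{k-1}x_iz^{i-1}\Big),\qquad k\ge2,\quad n_s\ge k-1,
\end{equation}
both hold, with $\psi=(z-z^k)\hat e_1$ and the curve $s\mapsto(-s^k\hat e_1,s)$. The fold is the case $k=2$.

We look for controllers of the form
\begin{equation}\label{eq:ctrl}
\dot\sigma=a(q),\qquad u=B_0^{-1}\big(v(q)-A\big),\qquad q=(\sigma,x,z),
\end{equation}
where $a$ and $v$ are continuous and vanish at $q=0$. The dimension of $\sigma$ is the \emph{order} of the controller, and order zero means static feedback. Allowing also an error $e$ in the fast equation, we get the closed loop
\begin{equation}\label{eq:cl}
\dot\sigma=a(q),\qquad \dot x=d+Mv(q),\qquad \ve\dot z=g(x,z)+e.
\end{equation}

\begin{defn}\label{def:free}
Given $\ve_0\in(0,1]$ and a function $\delta(q)\ge0$, a \emph{solution} is a locally absolutely continuous curve that satisfies \eqref{eq:cl} for almost every $t$. The values of $d,M,e,\ve$ may change with $t$, subject to \eqref{eq:unc}, $|e|\le\delta(q)$ and $\ve_0\le\ve\le1$.

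The controller is an \emph{$\ve$-free stabilizer} if there is a continuous positive definite $\delta$ with the following property. For every $\ve_0\in(0,1]$, the point $q=0$ is Lyapunov stable, and all maximal solutions are defined on $[0,\infty)$ and tend to $0$.
\end{defn}

Neither the controller nor the margin $\delta$ may depend on $\ve_0$. An $\ve$-free stabilizer makes the origin of \eqref{eq:sys}, \eqref{eq:ctrl} GAS for every $\ve\in(0,1]$ and for all $f,B$ allowed by A1.

\begin{rem}\label{rem:source}
The controller in the main theorem of \cite{JSP} uses no bound on $f$, and it is not global in general. Take $n_s=1$, $B=1$, $f=x$ and $g=-(z^2+x)$. On $\cS$ that controller reduces to $u=c\,\ve^{-1/3}z$, where $c>0$ is a combination of its gains. Hence $z=c\,\ve^{-1/3}$, $x=-z^2$ is a second equilibrium of the closed loop for every $\ve>0$.
\end{rem}

\section{A trapping region along the attracting arc}\label{sec:geom}

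The scalar state $\sigma$ of the controller will select a point $(\gamma(\sigma),\zeta(\sigma))$ on the arc. We first construct a virtual control $x=\varphi(\sigma,z)$ that steers $z$ to $\zeta(\sigma)$. For $\sigma>0$ it has to be independent of $z$ near $\zeta(\sigma)$, because the slow variables cannot follow $z$ when $\ve$ is very small. Throughout, $y=z-\zeta(\sigma)$.

Let $K=D\psi(0)$. By A2, after a linear change of the coordinate $z$ we may assume that
\begin{equation}\label{eq:K}
\partial_zg+\partial_xg\,K<0\quad\text{near the origin.}
\end{equation}
Such a change does not affect the existence of an $\ve$-free stabilizer.

\begin{prop}\label{prop:virt}
Assume A2 and A3. There exist a smooth curve $(\gamma,\zeta):\R\to\cS$, equal to $0$ for $\sigma\le0$ and contained in $\cS_a$ for $\sigma>0$, a continuous function $r_0(\sigma)\in(0,\sigma]$ of $\sigma>0$, and locally Lipschitz maps $\varphi(\sigma,z)\in\R^{n_s}$ and $U(\sigma,z)\ge0$, smooth for $(\sigma,z)\ne(0,0)$, such that:
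\begin{itemize}
\item[(a)] $\varphi=\gamma(\sigma)$ if $y=0$, and also if $\sigma>0$ and $|y|\le r_0(\sigma)$;
\item[(b)] $U=0$ exactly when $y=0$, the function $\sigma^2+U$ is proper, and $|\partial_zU|\le3|y|$ near $(0,0)$;
\item[(c)] $\omega:=-\partial_zU\,g(\varphi,z)$ is positive for $y\ne0$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: normalization near $z=0$.} Since $\psi-Kz=O(|z|^2)$, \eqref{eq:K} gives $r_1>0$ such that
\[
z^Tg\big(Kz+s(\psi(z)-Kz),z\big)<0\qquad\text{for }0<|z|\le r_1,\ 0\le s\le1.
\]
By Kurzweil's theorem \cite{Kur}, the GAS origin of $z'=g(\psi(z),z)$ has a smooth, proper, positive definite Lyapunov function $V_0$ with negative derivative for $z\ne0$. Choose $c_0>0$ with $\{V_0\le c_0\}\subset\{|z|<r_1\}$. Multiplying $\psi-Kz$ by a cut-off function, we modify $\psi$ inside $\{V_0<c_0\}$ so that $\psi=Kz$ near $0$. Put
\[
U_0=\alpha(|z|^2)+\beta(V_0).
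\]
Here $\alpha$ is smooth, equals the identity near $0$, has $\alpha'>0$ on $[0,r_1^2)$, and is constant afterwards. The function $\beta$ is smooth and unbounded, vanishes on $[0,c_0]$, and has $\beta'>0$ afterwards. Along the modified field both terms have nonpositive derivative, and at every $z\ne0$ one of them has negative derivative. So $U_0$ is a proper strict Lyapunov function that equals $|z|^2$ near $0$.

\emph{Step 2: moving the equilibrium.} Fix $r_2\in(0,1]$ such that $\psi=Kz$ and $U_0=|z|^2$ for $|z|\le2r_2$, and such that \eqref{eq:K} holds for $|x|\le(2|K|+1)r_2$, $|z|\le r_2$. Let $\chi(z)\in[0,1]$ be smooth, compactly supported, and equal to $1$ for $|z|\le r_2$. For a point $(\gamma,\zeta)\in\cS$ of norm at most $r_2/2$, set
\[
\varphi_1=\psi(z-\chi(z)\zeta)+\chi(z)\gamma,\qquad U_1=U_0(z-\chi(z)\zeta).
\]
Then $U_1$ vanishes only at $z=\zeta$. For $|z|\le r_2$ we have $\varphi_1=\gamma+Ky$ and $U_1=|y|^2$, and
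\[
y^Tg(\varphi_1,z)=\int_0^1y^T(\partial_zg+\partial_xg\,K)(\gamma+sKy,\zeta+sy)\,y\,ds<0\qquad(y\ne0).
\]
On the compact set $\operatorname{supp}\chi\cap\{|z|\ge r_2\}$, the inequality $\partial_zU_1\,g(\varphi_1,z)<0$ holds for $(\gamma,\zeta)=0$, and hence for all small $(\gamma,\zeta)$. Outside $\operatorname{supp}\chi$ nothing has changed.

Now evaluate the curve of A3 at $s_0\exp(-1/\sigma)$ for $\sigma>0$, and at $0$ for $\sigma\le0$. For small $s_0$ this gives a smooth curve $(\gamma(\sigma),\zeta(\sigma))$ along which all of the above holds. It remains to make the virtual control constant near $y=0$ for $\sigma>0$.

\emph{Step 3: switching off the local gain.} For $\sigma>0$, let $J$ and $D$ be the values of $\partial_zg$ and $\partial_xg$ at $(\gamma(\sigma),\zeta(\sigma))$. Since $J$ is Hurwitz, a scalar multiple of the solution of $JQ+QJ^T=-\I$ gives a smooth symmetric $Q_0(\sigma)\ge\I$ with $JQ_0<0$. Following the usual convex parametrization of stabilizing gains, define for $s\in[0,1]$
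\[
Q_s=(1-s)Q_0+s\I,\qquad P_s=Q_s^{-1},\qquad K_s=sKP_s.
\]
Then $|P_s|\le1$, $|K_s|\le|K|$, and $(J+DK_s)Q_s=(1-s)JQ_0+s(J+DK)<0$. Multiplying on both sides by $P_s$ gives
\begin{equation}\label{eq:Ps}
P_s(J+DK_s)<0\qquad(0\le s\le1).
\end{equation}
Let $\nu(\sigma)\le1$ and $r(\sigma)\le\min\{\sigma,r_2/4\}$ be smooth positive functions with $|r'|\le1$. On the set $\{\sigma>0,\ |y|\le r\}$ put
\[
s=\theta\big(\nu\log(|y|/r)\big),\qquad \varphi=\gamma+K_sy,\qquad U=y^TP_sy,
\]
with $s=0$ at $y=0$. Elsewhere put $\varphi=\varphi_1$ and $U=U_1$. The two definitions agree for $r\le|y|\le r_2/2$, where $s=1$. Also $s=0$ for $|y|\le r_0:=r\exp(-1/\nu)$, which gives (a). The closure of the modified set meets $\{\sigma\le0\}$ only at $(0,0)$. So $\varphi$ and $U$ are smooth off that point, and they are clearly continuous at it.

We use $(\sigma,y)$ as coordinates on the modified set. Since $|y|\,|\log(|y|/r)|\le r$ and $|r'|\le1$,
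\[
|y|\,|\partial_ys|=O(\nu),\qquad |y|\,|\partial_\sigma s|=O(\nu+|\nu'|r).
\]
With $\lambda=\nu+r+|\nu'|r$, it follows that
\begin{gather*}
\partial_y\varphi=K_s+O(\lambda),\qquad \partial_\sigma\varphi=\gamma'+O(\lambda),\qquad g(\varphi,z)=(J+DK_s)y+O(\lambda|y|),\\
\partial_yU=2y^TP_s+O(\lambda|y|),\qquad \partial_\sigma U=O(\lambda|y|).
\end{gather*}
The implied constants are locally uniform in $\sigma>0$ and do not depend on $\nu$ or $r$. Choose first $\nu$ and then $r$ sufficiently small. Then \eqref{eq:Ps} gives (c), and
\[
|\partial_y\varphi|\le|K|+1,\qquad |\partial_\sigma\varphi-\gamma'|\le1,\qquad |\partial_yU|\le3|y|,\qquad |\partial_\sigma U|\le1.
\]
Thus $\varphi$ and $U$ are Lipschitz near $(0,0)$ as well. Finally, $U=U_0(z)$ for large $|z|$, which completes (b).
\end{proof}

For $\sigma>0$, with $P_0(\sigma)$ as in Step 3 and a smooth positive function $h(\sigma)$, define
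\[
H_1=\frac{y^TP_0y}{h^2},\qquad H_2=\frac{|x-\gamma|^2}{h^4},\qquad H=\max\{H_1,H_2\}.
\]
The trapping region is the tube $\cT=\{\sigma>0,\ H\le3\}$. We also write $\cT_i=\cT\cap\{H_i\ge1\}$ and $\cQ=\R^{N+1}\setminus\{0\}$.

\begin{prop}\label{prop:tube}
The function $h$ can be chosen so that $\cT$ is closed in $\cQ$, $\varphi=\gamma$ on $\cT$, and $\partial_zH_1\,g(x,z)<0$ on $\cT_1$.
\end{prop}

\begin{proof}
Take $h\le\sigma$ so small that $|y|\le r_0$ on $\cT$. Then $\varphi=\gamma$ on $\cT$. Points of $\cT$ tend to $q=0$ as $\sigma\to0$, so $\cT$ is closed in $\cQ$. On $\cT_1$ we have $|y|\ge h$, and hence $|x-\gamma|\le\sqrt3\,|y|^2$. Therefore $g(x,z)=Jy+O(|y|^2)$ there, with $|y|=O(h)$. Since $P_0J<0$, we get $y^TP_0g<0$ for sufficiently small $h$.
\end{proof}

\section{Controller design}\label{sec:design}

\subsection{A robust controller of order one}

We let $\sigma$ increase outside $\cT$ and decrease in the core of $\cT$. A bounded solution that stays away from the origin must then enter the tube, which leads it to the origin. This mechanism does not depend on the size of $\ve$. To obtain boundedness and stability, we use a gain that tends to infinity both as $|q|\to\infty$ and as $q\to0$.

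Let $a_0=2\theta(H_1+H_2-3)-1$ for $\sigma>0$, and $a_0=1$ for $\sigma\le0$. This function is smooth on $\cQ$. It equals $-1$ on $\{\sigma>0,\ H\le1\}$ and $1$ outside $\{\sigma>0,\ H<3\}$. Put
\[
w=x-\varphi(\sigma,z),\qquad W=\sigma^2+U+|w|^2 .
\]
The function $W$ is positive definite, proper and locally Lipschitz. It is smooth off $Z=\{\sigma=0,\ z=0\}$, where
\begin{equation}\label{eq:Wz}
\partial_zW\,g(x,z)=-\omega+\partial_zU\,\big(g(x,z)-g(\varphi,z)\big)-2w^T\partial_z\varphi\,g(x,z)\le-\omega+2c(q)|w|
\end{equation}
for some continuous $c\ge0$. Near the origin $\partial_z\varphi$ is bounded, while $\partial_zU$ and $g$ are $O(|q|)$. So we can take $c=O(|q|)$ as $q\to0$. On $\cQ$ define
\[
\Lambda=|q|^{-1/2}+|q|,\qquad \kappa=\frac{\rho+\Lambda c+2|q|}{\mu},
\]
and note that $\kappa\to0$ as $q\to0$. Given smooth positive functions $b\le|q|$ and $\tau$ on $\cQ$, the controller is defined by
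\begin{equation}\label{eq:law}
a=b\,a_0,\qquad \Big|v+\frac{\kappa\,w}{|w|+\tau}\Big|\le\mu|q|.
\end{equation}
That is, $v$ is any smooth approximation on $\cQ$ of the continuous map $-\kappa w/(|w|+\tau)$ within the stated tolerance. Both $a$ and $v$ extend continuously by $0$ to the origin.

\begin{prop}\label{prop:ineq}
There are smooth positive functions $b\le|q|$, $\tau$ and $\delta\le|q|$ on $\cQ$, and continuous positive functions $m_i$ on $\cT_i$, such that for every $\ve_0$, along every solution and for almost every $t$:
\begin{itemize}
\item[(i)] $\dot W\le0$ if $q\ne0$ and $\ve\Lambda(q)\ge1$;
\item[(ii)] $\dot H_i\le-m_i(q)$ if $q\in\cT_i$, for $i=1,2$.
\end{itemize}
\end{prop}

\begin{proof}
From \eqref{eq:unc}, \eqref{eq:law} and $|w|^2/(|w|+\tau)\ge|w|-\tau$, we obtain
\begin{equation}\label{eq:key}
2w^T(d+Mv)\le2(\rho+|q|)|w|-2\mu\kappa(|w|-\tau)\le-2(\Lambda c+|q|)|w|+2\kappa\tau .
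\end{equation}

(i) Near a point of $Z\cap\cQ$ we have $\dot\sigma=b>0$. The times at which a solution lies in $Z\cap\cQ$ are therefore isolated, and we may ignore them.

Set $\omega(0,0)=0$. The function $\Omega=\omega+2|q||w|$ is continuous and nonnegative on $\cQ$. It vanishes only on the curve $\{(\sigma,\gamma(\sigma),\zeta(\sigma)):\sigma\ne0\}$. On this curve $U+|w|^2$ attains its minimum, so $\partial_\sigma W=2\sigma$ and $a_0\partial_\sigma W=-2|\sigma|<0$. Moreover, $a_0\partial_\sigma W$ is locally bounded, and it is continuous near the curve. A partition of unity thus gives a continuous function $\Xi$ on $\cQ$ that is negative on the curve and satisfies $\Xi\ge a_0\partial_\sigma W$ off $Z$.

If $1\le1/\ve\le\Lambda$, then \eqref{eq:Wz} and \eqref{eq:key} give
\begin{align*}
\dot W&=a\,\partial_\sigma W+\ve^{-1}\partial_zW\,(g+e)+2w^T(d+Mv)\\
&\le b\,\Xi-\Omega+\Lambda|\partial_zW|\,\delta+2\kappa\tau .
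\end{align*}
Hence (i) holds provided that
\begin{equation}\label{eq:c1}
b\,\Xi<\Omega,\qquad \Lambda|\partial_zW|\,\delta+2\kappa\tau\le\Omega-b\,\Xi .
\end{equation}

(ii) On $\cT_1$ put $m_1=-\frac14\partial_zH_1\,g>0$, and require
\begin{equation}\label{eq:c2}
|\partial_\sigma H_1|\,b\le m_1,\qquad |\partial_zH_1|\,\delta\le2m_1 .
\end{equation}
Then $\dot H_1\le m_1-2m_1/\ve\le-m_1$. On $\cT_2$ we have $w=x-\gamma$ and $|w|\ge h^2$. Put $m_2=|q|/(2h^2)$, and require
\begin{equation}\label{eq:c3}
|\partial_\sigma H_2|\,b\le m_2,\qquad 2\kappa\tau\le|q|h^2 .
\end{equation}
By \eqref{eq:key}, $\dot H_2\le m_2+h^{-4}(-2|q|h^2+|q|h^2)=-m_2$.

The sets $\cT_i$ are closed in $\cQ$, and at each point of $\cQ$ either $\Omega>0$ or $\Xi<0$. Lemma~\ref{lem:small} therefore provides $b\le|q|$ satisfying the first inequalities in \eqref{eq:c1}--\eqref{eq:c3}. Once $b$ is fixed, $\Omega-b\,\Xi$ is continuous and positive. Since $\partial_zW$ is locally bounded, the lemma then provides $\tau=\delta\le|q|$ satisfying the second inequalities.
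\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the SFCS \eqref{eq:sys}, with arbitrary $n_s$ and $n_f$, under A1--A3. The controller \eqref{eq:ctrl}, \eqref{eq:law}, with $b$ and $\tau$ from Proposition~\ref{prop:ineq}, is an $\ve$-free stabilizer of order one, and it is smooth for $q\ne0$. In particular, this one controller renders the origin of the closed loop GAS for every $\ve\in(0,1]$ and for all $f,B$ allowed by A1.
\end{thm}

\begin{proof}
Take $\delta$ from Proposition~\ref{prop:ineq} and fix $\ve_0$. Since $\Lambda\to\infty$ at the origin and at infinity, there are $0<c_1<c_2$ such that $\ve_0\Lambda\ge1$ whenever $0<W<c_1$ or $W>c_2$. By (i), $W$ does not increase in these two regions. The first gives Lyapunov stability. The second gives $W(q(t))\le\max\{W(q(0)),c_2\}$, so maximal solutions are bounded and are defined on $[0,\infty)$.

Suppose that some maximal solution does not tend to $0$. By stability it stays in a compact set $\cC\subset\cQ$, on which $b\ge b_*>0$. If it never entered $\{\sigma>0,\ H<3\}$, we would have $\dot\sigma\ge b_*$ at all times, contradicting boundedness. So it enters this set.

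The set $\cC\cap\cT$ is a compact subset of $\{\sigma>0\}$, and $m_i\ge m_*>0$ on $\cC\cap\cT_i$. For almost every $t$, $\dot H$ equals $\dot H_i$ for an index with $H_i=H$. By (ii), $\dot H\le-m_*$ almost everywhere while $1\le H\le3$. Hence the solution never leaves $\cT$, and after a finite time it satisfies $H\le1$ forever. From then on $\dot\sigma\le-b_*$, which again contradicts boundedness.
\end{proof}

\begin{rem}\label{rem:peak}
Theorem~\ref{thm:main} does not bound the transient uniformly in $\ve$, and at a fold no controller \eqref{eq:ctrl} can do so. Start with $\sigma=0$, $x=0$ and $z<0$. The layer equation $z'=-z^2$ escapes in finite fast time, whereas $\dot\sigma$ and $\dot x$ are bounded on bounded sets. So the solution leaves any given bounded set if $\ve$ is small enough.

However, the excursion can be made to grow arbitrarily slowly. Let $R(\ve)>0$ be nonincreasing with $R(\ve)\to\infty$ as $\ve\to0$, and put $\ell(\ve)=\frac12\min_{|q|\ge R(\ve)}W$. Then $\ell(\ve)\ge\ell(1)>0$ and $\ell(\ve)\to\infty$. Since $W$ does not depend on $\Lambda$, we may enlarge $\Lambda$ away from the origin so that $\ve\Lambda\ge1$ whenever $W\ge\ell(\ve)$. The proofs are unchanged, and solutions that start in $\{W\le\ell(\ve_0)\}$ remain in $\{|q|<R(\ve_0)\}$.
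\end{rem}

\subsection{An explicit static controller for one fast variable}

For a class that contains \eqref{eq:Ak}, exact knowledge of the slow dynamics lets us remove both the internal state and the lack of smoothness at the origin. Write $\hat x=(x_2,\dots,x_{n_s})$ and consider
\begin{equation}\label{eq:one}
\dot x=f(x,z)+B(x,z)u,\qquad \ve\dot z=g(x,z)=-\big(x_1+p(\hat x,z)\big),
\end{equation}
where $f$, $B$ and $p$ are smooth, $B$ is invertible, and $p(0,0)=0$. The closed loop below is a Li\'enard system. We exclude its periodic orbits by the classical comparison of the two half-planes, as in \cite{LMP}.

\begin{thm}\label{thm:static}
Suppose that $p(0,z)\ge p(0,-z)$ for $z\ge0$. Let $G(z)$ be smooth, with $G(0)=0$ and $G'>0$. Suppose that for each $\ve>0$ we have $\operatorname{sign}(z)(p+\ve G)\to\infty$ as $|z|\to\infty$, locally uniformly in $\hat x$. Then the control law
\begin{equation}\label{eq:static}
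Bu=-f+\big(z+G'(z)\,g(x,z),\ -\hat x\big)
\end{equation}
renders the origin of \eqref{eq:one} GAS and locally exponentially stable for every constant $\ve>0$. If $p$ is a polynomial of degree at most $2l$ in $z$, one can take $G'=1+z^{2l}$.
\end{thm}

\begin{proof}
With $Y=\ve G(z)-x_1$ and $F=p+\ve G$, the closed loop becomes
\[
\ve\dot z=Y-F(\hat x,z),\qquad \dot Y=-z,\qquad \dot{\hat x}=-\hat x .
\]
The hypothesis on $p$ gives $\partial_zp(0,0)\ge0$, so $\partial_zF(0,0)>0$. The $(z,Y)$ block of the linearization therefore has negative trace and determinant $1/\ve$. This proves local exponential stability.

Along a solution $\hat x$ is bounded. The function $E=\frac12(Y^2+\ve z^2)-\ve\tanh z\tanh Y$ is proper in $(z,Y)$, and
\[
\dot E=-zF-\frac{(Y-F)\tanh Y}{\cosh^2z}+\frac{\ve z\tanh z}{\cosh^2Y}.
\]
For large $|z|$ this is at most $-|z||F|+|F|+\ve|z|<0$. For bounded $z$ it tends to $-\infty$ as $|Y|\to\infty$. So all solutions are bounded.

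Now restrict to the plane $\hat x=0$, write $F(z)=F(0,z)$, and suppose that there is a periodic orbit. It surrounds the only equilibrium, and it crosses each of the two transversal half-axes of $\{z=0\}$ once. Thus it consists of two graphs $z=z_+(Y)$ and $z=-z_-(Y)$ over one interval, where $z_\pm$ are positive inside and zero at the ends. On both graphs $\ve z\,dz/dY=F(z)-Y$. Since $F(z_-)>F(-z_-)$, the function $\Delta=\frac12(z_+^2-z_-^2)$ satisfies
\[
\ve\frac{d\Delta}{dY}=F(z_+)-F(-z_-)>F(z_+)-F(z_-)=m(Y)\Delta,\qquad |m|\le\frac{2L}{z_++z_-},
\]
where $L$ is a Lipschitz constant of $F$ on a bounded interval. The function $m$ is integrable, because $\int dY/z_+$ is the time spent on the first graph. So $\Delta\exp(-\ve^{-1}\int m\,dY)$ is strictly increasing and vanishes at both ends, which is impossible.

By the Poincar\'e--Bendixson theorem, the origin attracts the whole plane $\hat x=0$. The limit set of any solution is a compact invariant subset of this plane, so it contains the origin. Local asymptotic stability then gives convergence. The last assertion holds because $G$ then has degree $2l+1$.
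\end{proof}

For the fold, \eqref{eq:static} imposes $\dot x_1=z-(1+z^2)(z^2+x_1)$ and $\dot{\hat x}=-\hat x$.

\section{Necessity of attracting points}\label{sec:nec}

We say that $g$ is of \emph{gradient type} if, near the origin, $g=-\Gamma\nabla_zV$ for a smooth function $V(x,z)$ and a smooth matrix $\Gamma(x,z)>0$. This is automatic when $n_f=1$. The next proof uses pseudo-orbits, in the spirit of Conley \cite{Con}.

\begin{thm}\label{thm:nec}
Assume A1 and A2, and let $g$ be of gradient type. If there is an $\ve$-free stabilizer of any order, then the origin lies in the closure of $\cS_a$. For $n_f=1$ this remains true if Definition~\ref{def:free} is restricted to solutions with $\ve\equiv\ve_0$.
\end{thm}

\begin{proof}
By A2, $Dg(0,0)$ has rank $n_f$. Suppose that the conclusion fails. Choose $R>0$ such that on the box $\{|x|\le3R,\ |z|\le3R\}$ the gradient representation holds, $Dg$ has rank $n_f$, and there is no point of $\cS_a$. Call $x$ \emph{regular} if $\partial_zg$ is invertible at every zero of $g(x,\cdot)$ in $\{|z|<3R\}$. Sard's theorem, applied to the projection of $\cS$ onto the $x$-space, shows that regular points are dense in $\{|x|<3R\}$. We take $M=\I$ throughout and write $\xi=(\sigma,x)$.

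\emph{Step 1: pseudo-orbits escape.} We claim that for each $\eta>0$ there is $T$ with the following property. Whenever $|x|\le R$ and $|z_0|\le R$, some piecewise $C^1$ path $\pi$ in $\{|z|\le R\}$ joins $z_0$ to $\{|z|=R\}$ in time at most $T$ and satisfies $|\pi'-g(x,\pi)|\le\eta$.

Fix $(x,z_0)$, and choose a regular $\bar x$ with $|g(\bar x,\cdot)-g(x,\cdot)|\le\eta/4$ on $\{|z|\le3R\}$. Let $\mathcal O$ be the set of points reached from $z_0$ by piecewise $C^1$ paths with $|\pi'-g(\bar x,\pi)|\le\eta/4$. Suppose that $\mathcal O\subset\{|z|<2R\}$, and let $\bar z$ minimize $V(\bar x,\cdot)$ on the closure of $\mathcal O$. This closure is forward invariant under $z'=g(\bar x,z)$, and $V$ strictly decreases away from equilibria. Hence $g(\bar x,\bar z)=0$.

On a small ball around $\bar z$ we have $|g(\bar x,\cdot)|\le\eta/8$, so every segment in the ball, traversed at speed $\eta/8$, is an admissible path. The ball meets $\mathcal O$, and so it lies in $\mathcal O$. Thus $\bar z$ is a local minimum of $V(\bar x,\cdot)$, and the Hessian $P$ at $\bar z$ is positive semidefinite. Since $\partial_zg=-\Gamma P$ is invertible there, $P$ is positive definite. Then $P\,\partial_zg=-P\Gamma P<0$, so $(\bar x,\bar z)\in\cS_a$, a contradiction.

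Some path therefore reaches $\{|z|=2R\}$, and up to that moment its error with respect to $g(x,\cdot)$ is at most $\eta/2$. Its translates, stopped at $\{|z|=R\}$, serve all initial data near $(x,z_0)$. The claim follows by compactness.

\emph{Step 2: the slow state can be moved away from zero.} Let $\Sigma=\{|q|=R/4\}$. We claim that for some $r\in(0,R/8]$, each point of $\Sigma$ is joined to
\[
\cC=\{|q|\le R/2,\ |\xi|\ge r\}
\]
by a solution with $\ve=1$ and $e=0$ that stays in $\{|q|\le R/2\}$. By compactness it suffices to find $r$ for a neighborhood of each $q_0\in\Sigma$. There is nothing to do if $\xi_0\ne0$.

If $\xi_0=0$, then $z_0\ne0$, and we can choose a vector $v_0\ne0$ with $|v_0-v(q_0)|<\rho(0,z_0)$. In a small ball around $q_0$ the choice $d=v_0-v(q)$ is admissible, and it gives $\dot x=v_0$. Solutions that start close enough to $q_0$ remain in this ball up to a fixed time $t_1>0$, and they satisfy $|x(t_1)|\ge t_1|v_0|/2$. This proves the claim.

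\emph{Step 3: ejection.} On the compact set $\cC'=\{r/2\le|\xi|\le R,\ |z|\le R\}$ we have $\delta\ge2\eta$ and $|(a,v)|\le L$ for some $\eta,L>0$. Take $T$ from Step 1. Given a point of $\cC$, let $\pi$ be its path from Step 1. Put $z(t)=\pi(t/\ve_0)$, and let $\xi(t)$ solve $\dot\xi=(a,v)(\xi,z(t))$.

If $L\ve_0T<r/2$, the resulting curve stays in $\cC'$, and $\xi$ moves by at most $L\ve_0T$. For $\ve_0$ small enough, independently of the initial point, the error $e=\pi'-g(x(t),\pi)$ then satisfies $|e|\le2\eta\le\delta$. So the curve is a solution with $\ve=\ve_0$ and $d=0$, and it reaches $\{|z|=R\}$.

\emph{Step 4: repetition.} Fix this $\ve_0$. From any point of $\Sigma$ we can reach $\{|z|=R\}$. From there we continue with $d=0$, $e=0$ and $\ve=\ve_0$. By hypothesis this continuation tends to $0$, so it meets $\Sigma$ again, and we repeat. Each passage from $\Sigma$ to $\{|z|=R\}$ takes place in a fixed compact set at bounded speed, so its duration is bounded below. We obtain a solution on $[0,\infty)$ that does not tend to $0$, a contradiction.

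\emph{Step 5: one fast variable.} A value $\ve\ne\ve_0$ was used only in Step 2. If $n_f=1$, then $zg(0,z)\ge0$ for $|z|\le R$. Indeed, suppose that $g(0,z_1)<0$ with $0<z_1\le R$; the other case is symmetric. Since $Dg(0,0)\ne0$, there is a point $(\bar x,z_2)$ near the origin, with $\bar x$ regular and $z_2<z_1$, such that $g(\bar x,z_2)>0>g(\bar x,z_1)$. This produces a point of $\cS_a$ in the box, which is excluded.

Choose $\eta'>0$ with $\delta\ge2\eta'$ on $\{|\xi|\le R,\ R/8\le|z|\le R\}$. At a point of $\Sigma$ with $|\xi|\le r\le R/8$ we have $|z_0|\ge R/8$. The path $\pi'=g(0,\pi)+\eta'\operatorname{sign}z_0$ moves away from $0$ and reaches $\{|z|=R\}$ within time $R/\eta'$. For small $r$ and $\ve_0$ it yields a solution with $\ve\equiv\ve_0$, exactly as in Step 3. The other points of $\Sigma$ lie in $\cC$, where Step 3 applies with this $r$. So Step 2 is not needed.
\end{proof}

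\begin{cor}\label{cor:iff}
Assume A1 and A2, and let $g$ be of gradient type and real analytic near the origin. The following are equivalent:
\begin{itemize}
\item[(1)] there is an $\ve$-free stabilizer of some order;
\item[(2)] there is an $\ve$-free stabilizer of order one;
\item[(3)] the origin lies in the closure of $\cS_a$.
\end{itemize}
\end{cor}

\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Theorem~\ref{thm:nec}. By the Routh--Hurwitz criterion, $\cS_a$ is semianalytic near the origin. The curve selection lemma \cite{Loj} states that each point in the closure of a semianalytic set is the initial point of an analytic curve that lies in the set for small positive parameter values. So (3) implies A3, and Theorem~\ref{thm:main} gives (2).
\end{proof}

\section{Examples: an electric circuit and points with two fast directions}\label{sec:ex}

In coordinates centered at one of its fold points, the circuit studied in \cite{JSP} is
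\begin{align*}
L\dot x_1&=1-\tfrac23R_1-R_1x_1+x_2+z-R_1u_1,\\
C\dot x_2&=-\tfrac23-x_1+(x_2-u_2)/R_2,\\
\ve\dot z&=-\big(x_1+z^2+\tfrac13z^3\big),
\end{align*}
where $\ve$ is a parasitic capacitance. Theorem~\ref{thm:static} applies with $p=z^2+z^3/3$ and $G=z$, so the cubic term need not be neglected. It gives
\begin{align*}
R_1u_1&=1-\tfrac23R_1-R_1x_1+x_2+z-L\big(z-x_1-z^2-\tfrac13z^3\big),\\
u_2&=x_2+R_2\big(Cx_2-\tfrac23-x_1\big).
\end{align*}
This cubic feedback makes the fold point GAS for every positive value of the parasitic capacitance.

Next, assume A1 and let $n_f=2$ and $g=-(x_1,x_2)-\nabla_z\Phi$, where $\Phi$ is one of the umbilic potentials below. For A2, take $(x_1,x_2)=z-\nabla_z\Phi$ with the other slow variables equal to zero. The last column gives a curve along which the Hessian of $\Phi$ is positive definite for $s>0$. Together with $(x_1,x_2)=-\nabla_z\Phi$, it verifies A3.
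\begin{center}
\begin{tabular}{lll}
umbilic & potential $\Phi$ & curve\\ \hline
elliptic & $z_1^3-3z_1z_2^2+x_3(z_1^2+z_2^2)$ & $z=0,\ x_3=s$\\
hyperbolic & $z_1^3+z_2^3+x_3z_1z_2$ & $z=(s,s),\ x_3=0$\\
parabolic & $z_1^2z_2+z_2^4+x_3z_1^2+x_4z_2^2$ & $z=0,\ x_3=x_4=s$
\end{tabular}
\end{center}
All three points therefore admit an $\ve$-free stabilizer. If the variable $x_3$ is removed from the elliptic umbilic, A2 still holds, but $\partial_zg$ has zero trace everywhere. Then $\cS_a$ is empty, and by Theorem~\ref{thm:nec} there is no $\ve$-free stabilizer of any order.

Finally, Theorem~\ref{thm:main} requires neither a gradient structure nor $n_s\ge n_f$. Let $n_s=1$ and
\[
\ve\dot z_1=z_2,\qquad \ve\dot z_2=-(x+z_1^2+z_1z_2).
\]
The origin is a nilpotent point of Bogdanov--Takens type. Assumption A2 holds with $\psi=z_1+z_2-z_1^2-z_1z_2$. Along $(x,z_1,z_2)=(-s^2,s,0)$, the matrix $\partial_zg$ has trace $-s$ and determinant $2s$, so A3 holds as well.

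\section{Conclusions}\label{sec:con}

Under A1 and A2, an arc of attracting points suffices to stabilize a non-hyperbolic point globally and robustly through the slow variables, with no knowledge of $\ve$. This holds for any degeneracy and any number of fast variables. For analytic fast dynamics of gradient type, the arc is also necessary for stabilization in the sense of Definition~\ref{def:free}. At a fold, the price of not knowing $\ve$ is a transient that grows as $\ve\to0$, although the growth can be made arbitrarily slow.

Several questions remain open. We have no converse for fast dynamics that are not of gradient type, where attracting cycles might replace attracting equilibria. For $n_f\ge2$, our converse relies on letting $\ve$ vary in time. Terms of order $O(\ve)$ in the fast equation are covered only when they lie within the margin $\delta$. It would also be useful to know when the robust controller can be taken static, and to treat under-actuated slow dynamics and output feedback.

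\end{document}
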